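# A sharp threshold on factor strength for efficient semiparametric regression on high-dimensional correlated covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

In expression quantitative trait loci (eQTL) studies, a response may depend in an unknown way on $d$ linear combinations of latent factors that are seen only through $p$ correlated covariates. Liu et al. studied efficient estimation of these combinations from $n$ subjects, assuming pervasive factors and $p/\sqrt n\to\infty$. We determine how much signal is needed. Let $\rho$ be the common order of the eigenvalues of the loading Gram matrix, so that $\rho=p$ for pervasive factors. Let the conditional law of the response have smoothness $s\ge3$, with $s>d/2$, and let the conditional mean of the factors given the indices have smoothness $t>0$. We show that the local minimax rate is $n^{-1/2}+(\rho\log n)^{-(s+t)/2}$. The efficiency bound for observed factors is attainable, locally uniformly, if and only if $\rho\log n/n^{1/(s+t)}\to\infty$. We assume bounded factors, separated eigenvalues, a regular identifiable index model, $\rho\ge\log^4n$ and $p\log n=o(n\rho)$. The errors must be conditionally independent with bounded fourth moments, but their distributions are unknown and may depend on the factors. The tuning uses $s$, $t$, $\rho$ and a bound on the model constants.

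**Key words and phrases:** Latent variables; Minimax rate; Semiparametric efficiency; Sufficient dimension reduction; Weak factors.

## 1 Introduction

The variants near a gene tend to be strongly correlated, and many of them can have small effects on its expression. Factor models suit such data because they need no sparsity. A few latent factors summarize the variants, and a multi-index model connects the factors to the response.

Fan et al. [1] fitted this model by principal components and sliced inverse regression, and Luo et al. [2] used higher inverse moments. Both relied on a linearity condition for the factors, which Jiang et al. [3] removed. Liu et al. [4] then proposed a supervised likelihood method. Their main result, Theorem 2, states asymptotic normality and efficiency of the estimated indices when the factors are pervasive and $\sqrt n/p\to0$.

This growth condition, familiar from linear factor-augmented regression [5], makes the bias of order $1/p$ from estimated factors negligible. It is restrictive in an eQTL study, where recruiting subjects does not add informative variants to a window. Bias corrections exist for linear factor-augmented regression [6], and higher-order orthogonal moments exist for incidental parameter problems [7,8]. To our knowledge, the signal needed when the link, the factor distribution and the error distributions are all unknown has not been determined.

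We propose a new estimator and show that its requirement cannot be weakened. Under the conditions summarized in the abstract and stated in Section 4, the gains are as follows. First, for $t>0$, the condition $p/\sqrt n\to\infty$ becomes $\rho\log n/n^{1/(s+t)}\to\infty$, and this is necessary, including the logarithm. Second, we find the minimax rate below the threshold. Third, if the conditional mean of the factors has no smoothness at all, $\rho\ge n^{1/s}\log^2n$ still suffices. At the lowest order of smoothness allowed in [4], this lowers the exponent from $1/2$ to $1/5$. Finally, the factors may be weak and the error distributions may depend on them.

Several ingredients come from earlier work. The efficient score and doubly centered moment functions are due to Ma and Zhu [9]. Unbiased polynomial estimates from replicated measurements, and the resolution $(\rho\log n)^{-1/2}$, appear in work on binomial mixtures [10,11]. Our polynomial estimate is the blossom of approximation theory [12]. U-statistics with a product bias, and lower bounds that perturb two nuisance functions together, follow Robins et al. [13,14]. We also use density weighting [15], regularized moment weighting [16] and the median of means [17]. Our contribution is a construction that retains the product bias and full efficiency with unknown loadings and error laws, together with the matching lower bound.

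Section 2 introduces the model and the estimating function, and Section 3 gives the algorithm. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Materials after the references.

## 2 Model and Estimation

We observe $(y_i,x_i)$, $i=1,\dots,n$, where the triples $(y_i,h_i,u_i)$ are independent and identically distributed and

$$x_i=Bh_i+u_i,\tag{1}$$

$$y_i=\psi(\beta_0h_i,\epsilon_i).\tag{2}$$

Here $B=(b_1,\dots,b_p)^{\rm T}$ is an unknown $p\times q$ matrix, $\psi$ is unknown, and $\epsilon_i$ is independent of $h_i$. The dimensions $d<q$ are fixed and known, and $\beta_0=(I_d,\theta_0)$. After a fixed increasing transformation, $y\in[0,1]$. The response may be discrete.

Let $w$ be the last $q-d$ coordinates of $h$. Put $v_\theta=(I_d,\theta)h$ and $v=v_{\theta_0}$, and let $\pi$ be the density of $v$. Define

$$m(v)=E(w\mid v),\qquad \mu_j(v)=E(y^j\mid v),\qquad \ell(y,v)=\nabla_v\log f(y\mid v).$$

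When $h$ is observed, the efficient score and information for ${\rm vec}(\theta_0)$ are [9, equation (2.2)]

$$S={\rm vec}\big[\ell(y,v)\{w-m(v)\}^{\rm T}\big],\qquad \mathcal I=E(SS^{\rm T}).\tag{3}$$

We fix the rotation by requiring $E(hh^{\rm T})=I_q$ and $D=B^{\rm T}B/\rho$ diagonal. Liu et al. [4] instead normalize the sample matrix $\Sigma_n=n^{-1}\sum_ih_ih_i^{\rm T}$. To express their parameter, let $\mathcal T(\Sigma,\Upsilon)=O^{\rm T}\Sigma^{-1/2}$. Here $O$ contains the eigenvectors of $\Sigma^{-1/2}\Upsilon\Sigma^{-1/2}$ in decreasing order of eigenvalue, and has nonnegative diagonal. For a $d\times q$ matrix with left $d\times d$ block $\beta_1$, write ${\rm par}(\beta_1,\beta_2)=\beta_1^{-1}\beta_2$. Set

$$T_n=\mathcal T(\Sigma_n,\Sigma_nD\Sigma_n),\qquad \theta_n^\circ={\rm par}(\beta_0T_n^{-1}).$$

The factors $T_nh_i$, loadings $BT_n^{-1}$ and indices $(I_d,\theta_n^\circ)$ satisfy constraints (E1) and (E2) of [4].

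**The estimating function.** Call a Schwartz function on $\mathbb R^d$ band-limited if its Fourier transform is supported in $[-1,1]^d$. Let $\kappa$ be a band-limited probability density. Let $\Phi=(\Phi_1,\dots,\Phi_r)^{\rm T}$ be an $L^2(\kappa)$-orthonormal basis of the polynomials of degree less than $\max(s,t)$, with $\Phi_1=1$. For an inverse bandwidth $N$, write $\kappa_N(\cdot)=N^d\kappa(N\cdot)$ and $\Phi_N(\cdot)=\Phi(N\cdot)$.

Let $\mathcal V$ be the centered ball of radius $2M(1+2M)$, with $M$ as in Section 4. Let $\chi$ be smooth, compactly supported and equal to one on $\mathcal V$. Enumerate by $\iota=1,2,\dots$ the triples $(j,l,\gamma)$ with $j\ge1$, $1\le l\le q-d$ and $\gamma$ a multi-index. Scale $\omega_\iota(\xi)\propto\xi^\gamma\chi(\xi)$ so that $\sup|\omega_\iota|+\sup|\nabla\omega_\iota|=2^{-\iota}$. Define

$$A_\xi(y,h;\theta)=\kappa_N(v_\theta-\xi)\begin{pmatrix}\Phi_N(v_\theta-\xi)\\ y^j\end{pmatrix}\begin{pmatrix}\Phi_N(v_\theta-\xi)\\ w_l\end{pmatrix}^{\rm T},$$

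$$\Psi_\iota(\theta)=\int\omega_\iota(\xi)\det\{EA_\xi(y,h;\theta)\}\,d\xi.\tag{4}$$

The determinant is a weighted local covariance of $y^j$ and $w_l$ after polynomials in $v_\theta$ have been removed. It has order $N^{-s-t}$ at $\theta_0$ and involves no division.

**Removing the latent factors.** Section 3 constructs $K$ conditionally independent factor scores $z_1,\dots,z_K$ for each subject. Expand $\prod_k(1+\nu^{\rm T}z_k)=\sum_\alpha Z_\alpha\nu^\alpha$. For a smooth function $g$ of $h$, put

$$Lg=\sum_{|\alpha|\le K}\frac{Z_\alpha\,\partial^\alpha g(0)}{(K)_{|\alpha|}},\qquad (K)_j=\frac{K!}{(K-j)!}.\tag{5}$$

If each $z_k$ is unbiased for $h$, then $Lg$ is unbiased for the Taylor polynomial of $g$ of degree $K$, whatever the error distributions are. We apply $L$ entrywise, holding $y$ fixed.

For distinct subjects $i_1,\dots,i_{r+1}$, form the matrix whose $k$th row is the $k$th row of $LA_\xi$ for subject $i_k$. Substitute it for $EA_\xi$ in (4), and average over all ordered choices of subjects. This defines $\widehat\Psi_\iota(\theta)$. The vectors $\Psi$ and $\widehat\Psi$ contain the first $\lceil\log n\rceil$ components.

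## 3 Implementation

### 3.1 An Algorithm Based on Independent Factor Scores

Reserve two pilot samples of size $n_0=\lfloor n/\log n\rfloor$. The remaining subjects form the main sample. When a sample is divided into equal groups, leftover subjects are ignored.

- **Factor scores.** Take the $q$ leading unit eigenvectors of $n_0^{-1}\sum x_ix_i^{\rm T}$ in the first pilot, and divide each by the square root of its eigenvalue. Project the rows of the resulting $p\times q$ matrix onto the ball of radius $M^2/\rho$, and call them $\varpi_j$. Assign the covariates independently and uniformly to blocks $I_0,\dots,I_K$. Put
$$\zeta_{ik}=(K+1)\sum_{j\in I_k}\varpi_jx_{ij},\qquad z_{ik}=\widehat C_k^{-1}\zeta_{ik}\quad(k\ge1),$$
where $\widehat C_k$ is the average of $\zeta_{ik}\zeta_{i0}^{\rm T}$ in the second pilot. All later steps use the main sample.

- **Initial value.** Put $\eta=N^{-1-2c_1}$. A candidate consists of $\theta$ from a minimal $\eta$-net of $\{|\theta|\le2M\}$ and functions $g_j$, $j\ge1$. Each $g_j$ comes from a minimal $2^{j/2}\eta$-net of the Hölder ball $C^s(2M)$ in the supremum norm on $\mathcal V$. That net is $\{0\}$ once $2^{j/2}\eta\ge2M$, so the set $\mathcal C$ of candidates is finite. Let $\kappa^0$ be band-limited with Fourier transform equal to one near zero. Average
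$$\sum_j4^{-j}L\big\{(g_j^2*\kappa_N^0)(v_\theta)-2y^j(g_j*\kappa_N^0)(v_\theta)\big\}\tag{6}$$
within each of $\lceil16\log|\mathcal C|\rceil$ equal groups. Take $\widetilde\theta$ from the candidate with the smallest median of these averages.

- **Weighted moments.** Compute $\widehat\Psi(\widetilde\theta)$ separately on $\lfloor\log n\rfloor$ equal groups. Let $\widehat\Omega$ be the sample covariance matrix of these vectors, multiplied by the group size. With $\widehat W=\{(1-\lambda)\widehat\Omega+\lambda I\}^{-1}$, set
$$\check\theta=\arg\min_{|\theta-\widetilde\theta|\le N^{-1-c_1}}\widehat\Psi(\theta)^{\rm T}\widehat W\widehat\Psi(\theta).\tag{7}$$

- **Normalization.** Put $k(j)=2$ for $j\in I_1$ and $k(j)=1$ otherwise. Let $\widehat b_j^{(1)}$ and $\widehat b_j^{(2)}$ be the averages of $x_{ij}z_{i,k(j)}$ over the two halves of the main sample. Let $\widehat\Upsilon$ be the symmetric part of $\rho^{-1}\sum_j\widehat b_j^{(1)}\widehat b_j^{(2){\rm T}}$, and let $\widehat\Sigma$ be the symmetric part of the average of $z_{i1}z_{i2}^{\rm T}$. The final estimator is
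$$\widehat\theta={\rm par}\{(I_d,\check\theta)\widehat T^{-1}\},\qquad \widehat T=\mathcal T(\widehat\Sigma,\widehat\Upsilon).$$

If a step is undefined, set $\widehat\theta=0$. The sign of a factor is a convention. As usual for principal components, we take the pilot eigenvectors to have nonnegative inner products with the corresponding columns of $B$. With other signs, the results refer to the correspondingly reversed factors.

### 3.2 Tuning

We use

$$N^2=\min\{c_0^2\rho\log n,\ n^{1/(s+t)}\log n\},\qquad K=\lceil N\log\log n\rceil,$$

$$\lambda=\min\{1,\ \sqrt n\,N^{-s-t}+1/\log\log n\}.$$

Choose $c_1>0$ with $(1+2c_1)(4+d/s)<6$, which is possible because $s>d/2$. The constant $c_0\in(0,1)$ is sufficiently small, depending only on $q,d,s,t,M$ and the fixed choices above.

## 4 Theoretical Properties

We write $|\cdot|$ for the Euclidean or Frobenius norm. For $a>0$, the class $C^a(M)$ contains the functions on $\mathbb R^d$ whose derivatives up to order $\lceil a\rceil-1$ are bounded by $M$, those of highest order being Hölder with exponent $a-\lceil a\rceil+1$ and constant $M$. The class $C^0(M)$ contains all measurable functions bounded by $M$.

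Throughout, $s\ge3$, $s>d/2$, $t\ge0$ and $M\ge1$ are fixed. The quantities $p$, $\rho$, $B$ and all distributions may depend on $n$. We begin with the factor model.

(A1) Given $(y,h)$, the coordinates of $u$ are independent, with mean zero and fourth moments at most $M$.

(A2) $\max_j|b_j|\le M$, and $D$ is diagonal with $D_{11}\le M$, $D_{qq}\ge1/M$ and $D_{ll}-D_{l+1,l+1}\ge1/M$ for $l<q$.

(A3) $\rho\ge\log^4n$ and $p\log n=o(n\rho)$.

Given the pilots and the blocks, $z_k=R_kh+e_k$ for some matrices $R_k$. The $e_k$ are independent and centered given $(y,h)$. Put $\bar R=K^{-1}\sum_{k=1}^KR_k$.

**Proposition 1.** *Assume (A1)–(A3), $|h|\le M$ and $E(hh^{\rm T})=I_q$. There are events determined by the pilots and blocks, with probability tending to one, on which, uniformly,*

$$\bar R=I+o(1),\qquad |R_1-\bar R|+|R_2-\bar R|=o(n^{-1/2}),$$

$$\sum_k|(R_k-\bar R)h|^2\le\frac{K^2\log^2n}{\rho n},\qquad \max_kE(|e_k|^2\mid y,h)\le\frac{CK}{\rho}.\tag{8}$$

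*Here $C$ depends only on $q$ and $M$. Moreover, $\widehat T\bar R=T_n+o_p(n^{-1/2})$ and $T_n=I+O_p(n^{-1/2})$.*

The next conditions concern the law $Q$ of $(y,h)$.

(C1) $|h|\le M$, $|\theta_0|\le M$ and $E(hh^{\rm T})=I_q$. The law $Q$ has a density with respect to the product of a $\sigma$-finite measure and Lebesgue measure, and $\pi\le M$. If $t>0$, then also $\int|\pi(\xi+e)-\pi(\xi)|\,d\xi\le M|e|$ for all $e$.

(C2) Every $\mu_j$ has a version in $C^s(M)$. Every coordinate of $E(h\mid v)$ has a version in $C^t(M)$.

(C3) $E|\ell|^2<\infty$, and $E(y^j\ell\mid v)=\nabla\mu_j(v)$ almost surely for all $j\ge0$.

(C4) $\mathcal I$ is nonsingular, and $\theta_0$ is the only $\theta$ for which $y$ and $h$ are independent given $v_\theta$.

Condition (C1) allows $\pi$ to vanish or jump. The first part of (C2) holds if the $C^s$ norm of $f(y\mid\cdot)$ has integral at most $M$ over $y$. Condition (C3) is finite Fisher information together with differentiation under the integral.

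To express local uniformity, we write $Q_n\to Q$ when the following hold. All the laws satisfy (2) and (C1)–(C3), they converge in total variation, their values of $\theta_0$ and $\mathcal I$ converge to those of $Q$, and $|\ell|^2$ is uniformly integrable along the sequence. A fixed law is a special case. In Theorems 1 and 2, the sample of size $n$ has law $Q_n$, and $\theta_0$, $\theta_n^\circ$ and $S_i$ refer to $Q_n$. Put

$$r_n=n^{-1/2}+(\rho\log n)^{-(s+t)/2}.$$

**Theorem 1.** *Let $t>0$. Assume (A1)–(A3) and $Q_n\to Q$, where $Q$ satisfies (C4). Then $\widehat\theta-\theta_0$ and $\widehat\theta-\theta_n^\circ$ are $O_p(r_n)$.*

**Theorem 2.** *Assume (A1)–(A3) and $Q_n\to Q$, where $Q$ satisfies (C4). Suppose that either*

*(a) $t>0$ and $\rho\log n/n^{1/(s+t)}\to\infty$, or*

*(b) $t=0$ and $\rho\ge n^{1/s}\log^2n$.*

*Then $\sqrt n\,{\rm vec}(\widehat\theta-\theta_n^\circ)=\mathcal I(Q)^{-1}n^{-1/2}\sum_{i=1}^nS_i+o_p(1)$, and*

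$$\sqrt n\,{\rm vec}(\widehat\theta-\theta_n^\circ)\to\mathcal N\{0,\mathcal I(Q)^{-1}\}\quad\text{in distribution}.\tag{9}$$

**Theorem 3.** *Let $t>0$, and let $M$ be sufficiently large in terms of $q,d,s,t$. Take any loadings satisfying (A2)–(A3), and let $u\sim\mathcal N(0,I_p)$ be independent of $(y,h)$. There are a law $Q$ satisfying (C1)–(C4) and a constant $c>0$ such that the following hold, even for estimators that know $B$.*

*(a) For every estimator $\theta^\dagger$, some sequence $Q_n\to Q$ has $\liminf_nP(|\theta^\dagger-\theta_0|\ge cr_n)\ge1/4$.*

*(b) If $\rho\log n/n^{1/(s+t)}$ does not tend to infinity, no estimator satisfies (9) along every sequence $Q_n\to Q$.*

**Remark 1.** For a kernel of order $r_0$, Liu et al. [4] assume Lipschitz derivatives of order $r_0+1$, and their bandwidth conditions force $r_0>(d+3)/2$. This corresponds to $s=r_0+2\ge5$. For pervasive factors, Theorem 2(b) then needs only $p\ge n^{1/5}\log^2n$. If $s=t=5$, the exact requirement is $p\log n/n^{1/10}\to\infty$.

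**Remark 2.** The two sets of assumptions are not nested. We require conditionally independent errors, whereas the formal conditions of [4] ask for uncorrelated errors and a central limit theorem. We also require bounded factors, eigenvalue gaps and uniform Hölder bounds. On the other hand, we allow weak factors, need four error moments instead of eight, and need no smoothness in $y$ and no lower bound on a density. We also drop independence between $u$ and $h$, which cannot hold for a discrete genotype loading on continuous factors.

**Remark 3.** The covariance in [4] is described as the inverse information for known $f(y\mid v)$. That information is $\mathcal I+E\{{\rm vec}(\ell m^{\rm T}){\rm vec}(\ell m^{\rm T})^{\rm T}\}$. When $f$ is unknown, the bound for regular estimators is $\mathcal I^{-1}$ even with observed factors [9], so we use $\mathcal I^{-1}$ as the benchmark. The centering in (9) is the parameter of [4]. Centering at $\theta_0$ would add the sampling variation of $T_n$.

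## 5 Discussion

Under the conditions of Section 4, estimating the factors costs nothing to first order once $\rho\log n$ is of larger order than $n^{1/(s+t)}$, for $t>0$. Below that level, the link and the factor distribution can oscillate together at a frequency that the covariates cannot resolve, and their product imitates a change of index.

These are results on statistical attainability. The initial value uses an exhaustive search, and we make no claim about computing time or finite-sample performance. We have not treated adaptation to unknown smoothness or residual dependence among the covariates.

# Supplementary Materials

## Appendix A: Notation and Proof of Proposition 1

The positive constants $C$ and $c$ do not depend on $n$, and inequalities are asserted for large $n$. Put $a_n=\log^3n/n$. The tuning and (A3) give

$$N\ge c\log^{5/2}n,\quad N^6\le n\log^3n,\quad N^d\le n^{1-c},\quad K\log n=o(\rho),\quad K^2\le\rho\log^2n.$$

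**Pilot weights.** Latała's theorem [18] states that a matrix $U$ with independent centered entries satisfies

$$E\|U\|_{\rm op}\le C\Big\{\max_i\Big(\sum_jEU_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_iEU_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}EU_{ij}^4\Big)^{1/4}\Big\}.$$

Applied conditionally to the errors of the first pilot, it gives $\|U\|_{\rm op}^2/n_0=O_p(1+p/n_0)=o_p(\rho)$. Hence $n_0^{-1}\sum x_ix_i^{\rm T}=BB^{\rm T}+o_p(\rho)$ in operator norm. By the eigenvalue gaps, the scaled eigenvector matrix is within $o_p(\rho^{-1/2})$ of $B(B^{\rm T}B)^{-1}$. The rows of the latter have norm at most $M^2/\rho$, so projection does not increase the error. Thus

$$\sum_j\varpi_jb_j^{\rm T}=I+o_p(1),\qquad \rho\sum_j|\varpi_j|^2\le qM+o_p(1).$$

Write $\zeta_k=G_kh+e_k'$, where $G_k=(K+1)\sum_{j\in I_k}\varpi_jb_j^{\rm T}$. Given the first pilot, each entry of $G_k$ is a sum of independent terms. Both the size of each term and the total variance are at most $CK/\rho$. The same holds for $\rho(K+1)\sum_{j\in I_k}|\varpi_j|^2$. Since $\rho/(K\log n)\to\infty$, Bernstein's inequality and a union bound give $\max_k|G_k-I|=o_p(1)$. They also give $\max_kE(|e_k'|^2\mid y,h)\le CK/\rho$ with probability tending to one.

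**Calibration.** We have $\widehat C_k=G_kF+E_k$, where $F$ and $E_k$ are the second-pilot averages of $h\zeta_0^{\rm T}$ and $e_k'\zeta_0^{\rm T}$. Here $F=I+o_p(1)$. Given the first pilot and the blocks, $E_k$ is centered for $k\ge1$, and $E|E_k|^2\le CK/(\rho n_0)$. Therefore

$$\sum_k|E_k|^2=O_p\{K^2/(\rho n_0)\}=o_p(1).$$

As $R_k=(F+G_k^{-1}E_k)^{-1}$, we get $|R_k-F^{-1}|\le C|E_k|$ for all $k$, with probability tending to one. Since $K/(\rho n_0)=o(1/n)$, all assertions up to (8) follow.

**Normalization.** Condition on the pilots and blocks. Let $\Sigma^{(a)}$ be the average of $hh^{\rm T}$ on half $a$, and put $\bar\Sigma=(\Sigma^{(1)}+\Sigma^{(2)})/2$. Since $K/\rho\to0$,

$$\widehat\Sigma=\bar R\bar\Sigma\bar R^{\rm T}+o_p(n^{-1/2}),\qquad \widehat b_j^{(a)}=\{\bar R\Sigma^{(a)}+o_p(n^{-1/2})\}b_j+f_j^{(a)}.$$

The second remainder depends on $j$ only through $k(j)$, and $f_j^{(a)}$ is the average of $u_jz_{k(j)}$. Within each of the two groups defined by $k(j)$, the $f_j^{(a)}$ are centered and uncorrelated, with second moments at most $C/n$. The halves are independent. It follows that

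$$\sum_jf_j^{(a)}b_j^{\rm T}=O_p(\sqrt{\rho/n}),\qquad \sum_jf_j^{(1)}f_j^{(2){\rm T}}=O_p(\sqrt p/n).$$

Both are $o_p(\rho n^{-1/2})$. The symmetric part of $\Sigma^{(1)}D\Sigma^{(2)}$ is $\bar\Sigma D\bar\Sigma+O_p(1/n)$, so

$$\widehat\Upsilon=\bar R\bar\Sigma D\bar\Sigma\bar R^{\rm T}+o_p(n^{-1/2}).$$

Unconditionally, $\bar\Sigma=\Sigma_n+o_p(n^{-1/2})$ because $n_0=o(n)$. Near $(I,D)$, the map $\mathcal T$ is uniformly Lipschitz and satisfies $\mathcal T(R\Sigma R^{\rm T},R\Upsilon R^{\rm T})R=\mathcal T(\Sigma,\Upsilon)$ for $R$ near $I$. This proves the last two assertions. ∎

## Appendix B: Lemmas

### B.1 A change of coordinates

Fix any sequence of pilots and blocks in the events of Proposition 1. Conclusions proved conditionally along every such sequence also hold unconditionally.

Put $h^*=\bar Rh$ and $\theta^*={\rm par}(\beta_0\bar R^{-1})$. The new index is $v^*=Gv$ for a matrix $G\to I$. In block notation,

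$$\ell^*=G^{-\rm T}\ell,\qquad w^*-m^*=(\bar R_{22}-\bar R_{21}\theta_0)(w-m).$$

Thus $S^*=\{I+o(1)\}S$. Conditions (C1)–(C3) hold for $(y,h^*)$ with constant $2M$, except for the second-moment normalization, which is no longer needed. Convergence to $Q$ is preserved because invertible linear changes of variable act continuously on $L^1$. We drop the stars until the end of Appendix C. Now

$$z_k=h+\delta_k+e_k,\qquad \sum_k\delta_k=0,\qquad \sum_k|\delta_k|^2\le V_0:=\frac{K^2\log^2n}{\rho n}.$$

The laws of $(y,v,w)$ also converge in total variation. Hence $\pi$ and $\pi m$ converge in $L^1$ to their counterparts under $Q$, and $m$ converges in probability. The functions $\mu_j$ are locally precompact in $C^1$, and every limit is a version of the conditional moment under $Q$. Two $C^1$ functions have equal gradients almost everywhere on the set where they agree. Therefore $\mu_j$ and $\nabla\mu_j$ converge in probability too. All these functions are uniformly bounded.

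### B.2 The operator $L$

**Lemma 1.** *Suppose $|\partial^\alpha g(h)|\le g^*(h)(C_0N)^{|\alpha|}$ for all $|\alpha|\ge1$ and $|h|\le2M$, where $g^*\le n^2$. There is $C_1=C_1(C_0,q,M)$ such that, with $\Lambda^2=\exp(C_1N^2/\rho)-1$ and $c_0$ small,*

$$|E(Lg\mid y,h)-g(h)|\le Ca_ng^*(h)+n^{-3},$$

$$\big[E\{|Lg-g(h)|^2\mid y,h\}\big]^{1/2}\le C\Lambda g^*(h)+n^{-3}.$$

*Proof.* Let $P$ be the Taylor polynomial of $g$ at zero of degree $K$. Expand

$$F(\nu)=\prod_k\{1+\nu^{\rm T}(z_k-h)\}=\sum_\alpha F_\alpha\nu^\alpha.$$

Then

$$Lg=\sum_{|\alpha|\le K}F_\alpha\,\partial^\alpha P(h)/(K)_{|\alpha|}.\tag{10}$$

Indeed, both sides are symmetric in the $z_k$, affine in each, and equal to $P(z)$ when all $z_k=z$. By polarization, such a function is determined by its values on the diagonal.

Put $X=C_0N\sum_l|h_l|=o(K)$ and $b=K+1-|\alpha|$. Taylor's formula and $X^b/b!\le e^{eX-b}$ give

$$|\partial^\alpha(P-g)(h)|\le n^2(C_0N)^{|\alpha|}X^b/b!\le n^2e^{-K/2}(eC_0N)^{|\alpha|}.$$

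We have $n^2e^{-K/2}\le n^{-5}$ and $(K)_j\ge(K/e)^j$. So $|P(h)-g(h)|\le n^{-5}$. For $|\alpha|\ge1$, the coefficient of $F_\alpha$ in (10) is bounded by

$$\{g^*(h)+n^{-5}\}(\varrho/2)^{|\alpha|},\qquad \varrho=2e^2C_0N/K.$$

In the rest of this proof, expectations are conditional on $(y,h)$. For complex $\nu$, independence gives

$$E|F(\nu)|^2\le\prod_k\exp\{2\,{\rm Re}(\nu^{\rm T}\delta_k)+|\nu|^2E|z_k-h|^2\}\le\exp(C|\nu|^2K^2/\rho).$$

The linear terms cancel because $\sum_k\delta_k=0$. Parseval's identity on the torus $|\nu_1|=\dots=|\nu_q|=\varrho$ yields $\sum_{|\alpha|\ge1}\varrho^{2|\alpha|}EF_\alpha^2\le\Lambda^2$. Since $\sum_\alpha4^{-|\alpha|}<\infty$ and $\Lambda\le n$, Cauchy–Schwarz proves the second bound.

Similarly, $|EF(\nu)|\le\exp(|\nu|^2V_0/2)$. Cauchy's estimate at radius $V_0^{-1/2}$ gives $|EF_\alpha|\le CV_0^{|\alpha|/2}$, while $EF_\alpha=0$ for $|\alpha|=1$. Summing over $|\alpha|\ge2$ and using $\varrho^2V_0\le Ca_n$ proves the first bound. ∎

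A single $C_0$, independent of $c_0$, serves in all applications below. By choosing $c_0$ small, we therefore have

$$1+\Lambda\le2n^\varepsilon,\tag{11}$$

where $\varepsilon>0$ is as small as needed in terms of $d,s,t,c_1$.

Put $k_N(\xi)=N^d(1+N|\xi|)^{-d-s-t-2}$, so that $k_N*k_N\le Ck_N$. Band-limited functions remain so after differentiation or multiplication by a polynomial. For any such $\widetilde\kappa$, integration by parts in the Fourier inversion formula gives

$$|\partial^\alpha\widetilde\kappa_N(\xi)|\le C(2N)^{|\alpha|}k_N(\xi)\quad\text{for all }\alpha.\tag{12}$$

Also, $k_N(v_\theta-\xi)\le Ck_N(v-\xi)$ when $|\theta-\theta_0|\le1/N$.

### B.3 The initial value

**Lemma 2.** $|\widetilde\theta-\theta_0|=O_p(N^{-1-2c_1})$.

*Proof.* Let $\mathcal R_n(\theta,g)=\sum_j4^{-j}E\{\mu_j(v)-g_j(v_\theta)\}^2$. We first show that, for $|\theta|\le2M$ and $g_j\in C^s(2M)$,

$$\mathcal R_n(\theta,g)\ge c|\theta-\theta_0|^2.\tag{13}$$

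Otherwise, along a subsequence, $\mathcal R_n(\theta_n,g_n)=o(|\Delta_n|^2)$ with $\Delta_n=\theta_n-\theta_0\ne0$. Pass to a further subsequence on which $\theta_n\to\theta'$, $\Delta_n/|\Delta_n|\to\Delta$, and each $g_{nj}\to g_j$ locally in $C^1$. Under $Q$, we get $E(y^j\mid h)=g_j(v_{\theta'})$ for all $j$. Moments determine laws on $[0,1]$, so (C4) gives $\theta'=\theta_0(Q)$. Consequently $\nabla g_j=\nabla\mu_j$ almost surely under $Q$.

Subtracting conditional means given $v$ and using Taylor's formula, we obtain

$$\big\|\nabla g_{nj}(v)^{\rm T}\Delta_n(w-m)\big\|_{L^2(Q_n)}\le2^j\mathcal R_n(\theta_n,g_n)^{1/2}+C|\Delta_n|^2.$$

Dividing by $|\Delta_n|$ and passing to the limit gives $\nabla\mu_j^{\rm T}\Delta(w-m)=0$ under $Q$, for all $j$. By (C3), $\ell^{\rm T}\Delta(w-m)$ is then conditionally orthogonal, given $h$, to every polynomial in $y$. It must vanish, which contradicts the nonsingularity of $\mathcal I$. This proves (13).

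The sup-norm entropy of a $C^s$ ball on a bounded convex subset of $\mathbb R^d$ is $O(\eta^{-d/s})$ at radius $\eta$ [19, Theorem 2.7.1]. Summing over $j$ gives $\log|\mathcal C|\le C\eta^{-d/s}$.

Convolution with $\kappa_N^0$ changes $g_j$ and $g_j^2$ by $O(N^{-s})$. By Lemma 1 with $g^*=C$, the variable (6) has variance at most $C(1+\Lambda)^2$ and mean

$$\mathcal R_n(\theta,g)-\sum_j4^{-j}E\mu_j^2+O(N^{-s}+a_n).$$

By Chebyshev's inequality, each group average is within $C(1+\Lambda)(\eta^{-d/s}/n)^{1/2}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median misses this bound with probability at most $|\mathcal C|^{-2}$. So the bound holds for all candidates with probability tending to one.

The choice of $c_1$ gives $\eta^{-4-d/s}\le n^{1-c}$ and $\eta^2\ge N^{-3}$. By (11), all the errors above are $O(\eta^2)$. Some candidate has $\mathcal R_n\le C\eta^2$, so the selected one does too, with a larger $C$. Now apply (13). ∎

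### B.4 The estimating function

Each bound below for component $\iota$ carries a factor $2^{-\iota}$. It therefore holds for the whole vector, uniformly in its length. We suppress $\iota$.

Write $\bar A_\xi=EA_\xi(y,h;\theta_0)$, and let $U_\xi$ be its first $r$ rows. These matrices are bounded. Define

$$\tau_\xi(h)=\kappa_N(v-\xi)\det\begin{pmatrix}U_\xi\\ (\Phi_N(v-\xi)^{\rm T},\,w_l)\end{pmatrix},\qquad \tau(h)=\int\tau_\xi(h)\,d\xi.$$

Define a vector $\varphi$ and a matrix $\Gamma_n$ by

$$\varphi_\iota=\omega(v)\{y^j-\mu_j(v)\}\tau(h),\qquad (\Gamma_n{\rm vec}\,\Delta)_\iota=E\{\omega(v)\tau(h)\nabla\mu_j(v)^{\rm T}\Delta w\}.$$

Since $|\tau_\xi|\le Ck_N(v-\xi)$, the function $\tau$ is bounded. The vector $\varphi$ is bounded and centered.

**Lemma 3.**

*(a) $|\Psi(\theta_0)|\le CN^{-s-t}$.*

*(b) For $|\Delta|\le1/N$, $\ \Psi(\theta_0+\Delta)=\Psi(\theta_0)-\Gamma_n{\rm vec}\,\Delta+O(|\Delta|/N+N|\Delta|^2)$.*

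*(c) For Lipschitz $g$, $\ |E\{g(v)\tau(h)\}|\le C\,{\rm Lip}(g)/N$.*

*(d) $\tau(h)-\pi(v)^r\{w_l-m_l(v)\}\to0$ in probability.*

*Proof.* Let $P_\xi$ be the Taylor polynomial of $\mu_j$ at $\xi$ of degree less than $s$. A row operation replaces $y^j$ by $y^j-P_\xi(v_\theta)$ without changing the determinant.

(a) If $t>0$, also subtract from $w_l$ the Taylor polynomial of $m_l$, by a column operation. Apart from the corner, the last row is now $O(N^{-s})$ and the last column is $O(N^{-t})$. Since $y$ and $w$ are independent given $v$, the corner is $O(N^{-s-t})$. Every term of the determinant is thus $O(N^{-s-t})$.

(b) Use only the row operation, with $\theta=\theta_0+\Delta$. We have

$$E\{y^j-P_\xi(v_\theta)\mid h\}=(\mu_j-P_\xi)(v)-\nabla\mu_j(v)^{\rm T}\Delta w+O(|\Delta||v-\xi|+|\Delta|^2).$$

The kernel factors change by at most $CN|\Delta|k_N(v-\xi)$. So the first $r$ rows change by $O(N|\Delta|)$. The last row, which is $O(N^{-s})$ at $\theta_0$, changes by

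$$-E\big[\kappa_N(v-\xi)\,\nabla\mu_j(v)^{\rm T}\Delta w\,(\Phi_N(v-\xi)^{\rm T},w_l)\big]+O(|\Delta|/N+N|\Delta|^2).$$

By multilinearity, the determinant changes by $-E(\tau_\xi\nabla\mu_j^{\rm T}\Delta w)$, with an error of the same order. Integrate against $\omega(\xi)$. Replacing $\omega(\xi)$ by $\omega(v)$ costs $O(|\Delta|/N)$.

(c) $E\tau_\xi$ is a determinant whose first and last rows agree, so it is zero. Hence $E(g\tau)=E\int\{g(v)-g(\xi)\}\tau_\xi\,d\xi$, which gives the bound.

(d) As functions of $\xi$, the bounded matrices $U_\xi$ converge in $L^1$ to

$$\pi(\xi)\big(I_r,\ m_l(\xi)(1,0,\dots,0)^{\rm T}\big),$$

computed under $Q$. Their $r\times r$ minors converge in $L^1$ too. With this limit in place of $U_\xi$, the determinant in $\tau_\xi$ equals $\pi(\xi)^r\{w_l-m_l(\xi)\}$. The claim follows because the entries of $\kappa_N\Phi_N$ have bounded $L^1$ norms, $\kappa_N$ is an approximate identity, and $v$ has bounded density. ∎

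**Lemma 4.** *Compute $\widehat\Psi$ from $n'\ge n/(2\log n)$ subjects, and put $\bar\Psi(\theta)=E\widehat\Psi(\theta)$. With suprema over $|\theta-\theta_0|\le1/N$,*

$$\sup|\bar\Psi-\Psi|\le Ca_n,\qquad \big\|\sup|\partial_\theta(\widehat\Psi-\bar\Psi)|\big\|_{L^2}\le CN(1+\Lambda)/\sqrt{n'}.\tag{14}$$

*Moreover,*

$$\Big\|\sqrt{n'}(\widehat\Psi-\bar\Psi)(\theta_0)-\frac1{\sqrt{n'}}\sum_i\varphi(y_i,h_i)\Big\|_{L^2}\le C\big\{n^{-c}+N^{-1}+\Lambda N^{-\min(t,1)/2}\big\}.\tag{15}$$

*Proof.* By (12), Lemma 1 applies to each entry of $A_\xi$ with $g^*=Ck_N(v-\xi)$. Thus $ELA_\xi=EA_\xi+O(a_n)$, which proves the first bound. For an entry $X_\xi$ of $LA_\xi$, conditional Cauchy–Schwarz and the bound on $\pi$ give

$$|EX_\xi|\le C,\qquad |{\rm cov}(X_\xi,X_{\xi'})|\le C(1+\Lambda)^2\{k_N(\xi-\xi')+1\}.$$

Expand the determinant in $\widehat\Psi$, and write each entry as its mean plus a centered variable. A term with $b\ge1$ centered factors is a completely degenerate U-statistic of order $b$. Its second moment is at most

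$$\frac{C(1+\Lambda)^{2b}}{n'^b}\iint|\omega(\xi)\omega(\xi')|\{k_N(\xi-\xi')+1\}^b\,d\xi\,d\xi'\le\frac{C(1+\Lambda)^{2b}}{n'}\Big(\frac{N^d}{n'}\Big)^{b-1}.\tag{16}$$

For $2\le b\le r+1$, this is $O(n^{-c}/n')$ by (11). Hence $\|\widehat\Psi-\bar\Psi\|_{L^2}\le C(1+\Lambda)/\sqrt{n'}$ at each $\theta$.

Derivatives of $A_\xi$ of fixed order in the variable $N(\theta-\theta_0)$ have entries of the same form: a scaled band-limited function, times a monomial in $w$, times $1$ or $y^j$. The same bound therefore holds for these derivatives of $\widehat\Psi-\bar\Psi$. Sobolev's inequality on the unit ball in this variable completes (14).

For (15), only the terms with $b=1$ remain. Replacing $ELA_\xi$ by $\bar A_\xi$ in them costs $O\{a_n(1+\Lambda)\}$ on the scale of (15). They then form the centered average of $L\varphi^\dagger$, where

$$\varphi^\dagger(y,h)=\int\omega(\xi)\,{\rm tr}\{{\rm adj}(\bar A_\xi)A_\xi(y,h;\theta_0)\}\,d\xi.$$

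The trace is the derivative of the determinant at $\bar A_\xi$ in the direction $A_\xi$. After the row operation of Lemma 3, the last row of $\bar A_\xi$ is $O(N^{-s})$. So the trace equals

$$\{y^j-P_\xi(v)\}\tau_\xi(h)+O\{N^{-s}k_N(v-\xi)\},$$

and $\varphi^\dagger=\varphi+O(1/N)$.

It remains to compare $L\varphi^\dagger$ with $\varphi^\dagger$. The latter is a finite sum of functions $(F*\widetilde\kappa_N)(v)$ multiplied by $1$, $y^j$, $w_l$ or $y^jw_l$. Here $F$ is $\omega$ times a cofactor of $\bar A_\xi$.

Each entry of $\bar A_\xi$ is the convolution of a scaled band-limited function with one of $\pi$, $\pi\mu_j$, $\pi m_l$ and $\pi\mu_jm_l$. These four functions are bounded, and translation by $e$ changes them by at most $C|e|^{\min(t,1)}$ in $L^1$. The gradient of a Schwartz function integrates to zero, so

$$N^{-1}|\nabla F|\le C,\qquad \int N^{-1}|\nabla F|\le CN^{-\min(t,1)}.$$

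In a derivative of $\varphi^\dagger$ of positive order, either one differentiation falls on $w_l$, or one can be moved onto $F$. Lemma 1 therefore applies with

$$g^*(h)=C/N+C\sum_F(N^{-1}|\nabla F|*k_N)(v).$$

This function satisfies $Eg^{*2}\le CN^{-\min(t,1)}$, which proves (15). ∎

## Appendix C: Proofs of Theorems 1 and 2

Note that $r_n\asymp n^{-1/2}+N^{-s-t}$ and $1\le\lambda^{-1}\le\log\log n$.

**Step 1: the moments and weights.** Suppose first that $t>0$. If $N\ge n^{1/\{4(s+t)\}}$, the right side of (15) is $O(n^{-c})$ by (11). Otherwise, $(1+\Lambda)n^{-1/2}\le n^{-1/4}\le N^{-s-t}$. In case (b) of Theorem 2, $N^2/\rho\le1/\log n$, so the right side of (15) is $O(\log^{-1/2}n)$. In every case, Lemmas 3 and 4 give

$$\widehat\Psi(\theta_0)=O_p(r_n).$$

Let $\Omega_n=E(\varphi\varphi^{\rm T})$ and $W_n=\{(1-\lambda)\Omega_n+\lambda I\}^{-1}$. If $\lambda=1$, then $\widehat W=W_n$. If $\lambda<1$, then $N>n^{1/\{2(s+t)\}}$.

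In the latter case, consider the event $|\widetilde\theta-\theta_0|\le N^{-1-c_1}$, whose probability tends to one. On it, (14) and (15) show that each group vector $\sqrt{n'}(\widehat\Psi-\bar\Psi)(\widetilde\theta)$ is within $O(\log^{-1/2}n)$ in $L^2$ of $n'^{-1/2}\sum\varphi$. These $\lfloor\log n\rfloor$ sums are independent, with covariance $\Omega_n$ and bounded fourth moments. Therefore $|\widehat\Omega-\Omega_n|=O_p(\log^{-1/2}n)$.

In both cases,

$$|\widehat W-W_n|=O_p(\lambda^{-2}\log^{-1/2}n),\qquad cI\preceq\widehat W,\,W_n\preceq\lambda^{-1}I,\tag{17}$$

where the inequalities hold with probability tending to one.

**Step 2: the moments span the efficient score.** By Lemma 3(d), the components of $\varphi$ converge to

$$\varphi_\iota^\infty=\omega_\iota(v)\pi(v)^r\{y^j-\mu_j(v)\}\{w_l-m_l(v)\},$$

computed under $Q$. Pad $\Gamma_n$ and $\Omega_n$ with zeros. By bounded convergence and (C3), they converge in Frobenius norm to $\Gamma=E_Q(\varphi^\infty S^{\rm T})$ and $E_Q(\varphi^\infty\varphi^{\infty{\rm T}})$.

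Polynomials $P(y,v)$ are dense among the functions of $(y,v)$ in $L^2(\pi^{2r}dQ)$, because this measure is finite and compactly supported. So each coordinate of $\ell$ is an $L^2(Q)$ limit of functions $\pi^rP$. Since $E(\ell\mid v)=0$, it is also a limit of functions $\pi^r\{P-E(P\mid v)\}$. Multiplying by the bounded variable $w_l-m_l$ shows that every coordinate of $S$ lies in the closed span of the $\varphi_\iota^\infty$.

In particular, $\Gamma\delta=0$ implies $\delta^{\rm T}\mathcal I\delta=0$, so $\Gamma$ has full column rank. Put

$$V_n=(\Gamma_n^{\rm T}W_n\Gamma_n)^{-1},\qquad H_n=V_n\Gamma_n^{\rm T}W_n.$$

Then $V_n$ is bounded, $H_n\Gamma_n=I$, and

$$(1-\lambda)H_n\Omega_nH_n^{\rm T}+\lambda H_nH_n^{\rm T}=V_n.\tag{18}$$

Thus $|H_n|\le C\lambda^{-1/2}$.

**Step 3: linearization.** Write $\delta={\rm vec}(\theta-\theta_0)$. With probability tending to one, the search region in (7) contains the ball about $\theta_0$ of half its radius. Uniformly on the region, Lemmas 3 and 4 give

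$$\widehat\Psi(\theta)=\widehat\Psi(\theta_0)-\Gamma_n\delta+O_p(N^{-c_1}|\delta|+a_n).$$

Comparing the criterion at $\check\theta$ and at $\theta_0$, and using (17), gives $\check\delta=O_p(\lambda^{-1/2}r_n)$.

The minimizer of the linearized criterion is

$$\bar\delta=(\Gamma_n^{\rm T}\widehat W\Gamma_n)^{-1}\Gamma_n^{\rm T}\widehat W\widehat\Psi(\theta_0).$$

It has the same order. Since $r_n\le CN^{-2}$, it lies in the search region with probability tending to one. At $\check\delta$ and $\bar\delta$, the exact and linearized criteria differ by

$$O_p\{\lambda^{-2}r_n(N^{-c_1}r_n+a_n)\}=o_p(r_n^2).$$

The linearized criterion exceeds its minimum by at least $c|\delta-\bar\delta|^2$. Hence $\check\delta-\bar\delta=o_p(r_n)$, and (17) yields

$$\check\delta=H_n\widehat\Psi(\theta_0)+o_p(r_n).\tag{19}$$

**Step 4: efficiency when $\lambda\to0$.** Both cases of Theorem 2 have $\lambda\to0$. Then $r_n\asymp n^{-1/2}$ and $\sqrt nN^{-s-t}\le\lambda$, so

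$$\sqrt n\,|H_n\bar\Psi(\theta_0)|\le C\lambda^{-1/2}(\lambda+\sqrt n\,a_n)\to0.$$

By (15) and (19),

$$\sqrt n\,\check\delta=n^{-1/2}\sum_{\rm main}H_n\varphi(y_i,h_i)+o_p(1).\tag{20}$$

For any fixed matrix $G$ with finitely many nonzero columns, completing the square gives

$$V_n^{-1}\succeq G\Gamma_n+\Gamma_n^{\rm T}G^{\rm T}-GW_n^{-1}G^{\rm T}.$$

With $\mathcal I=\mathcal I(Q)$, the right side converges to $\mathcal I-E_Q\{(S-G\varphi^\infty)(S-G\varphi^\infty)^{\rm T}\}$. By Step 2, the subtracted matrix can be made arbitrarily small. Together with (18), this gives

$$H_n\Omega_nH_n^{\rm T}\preceq\mathcal I^{-1}+o(1)I.\tag{21}$$

Next fix a Lipschitz function $\bar m$ with $|\bar m|\le2M$, and let $\bar S={\rm vec}[\ell\{w-\bar m(v)\}^{\rm T}]$. By (C3) and Lemma 3(c), $E(\varphi\bar S^{\rm T})=\Gamma_n+O(1/N)$. Therefore $E(H_n\varphi\bar S^{\rm T})\to I$.

Choose $\bar m$ close in $L^2(Q)$ to the limit of $m$. Uniform integrability of $|\ell|^2$ makes $\limsup_nE|\bar S-S|^2$ arbitrarily small. Since $H_n\varphi$ is bounded in $L^2$, it follows that $E(H_n\varphi S^{\rm T})\to I$. Consequently,

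$$E|H_n\varphi-\mathcal I^{-1}S|^2={\rm tr}(H_n\Omega_nH_n^{\rm T}-\mathcal I^{-1})+o(1),$$

which tends to zero by (21). We may thus replace $H_n\varphi$ by $\mathcal I^{-1}S$ in (20).

**Step 5: the original coordinates.** Restore the stars. By Proposition 1,

$${\rm par}\{(I_d,\theta^*)\widehat T^{-1}\}={\rm par}\{\beta_0(\widehat T\bar R)^{-1}\}=\theta_n^\circ+o_p(n^{-1/2}).$$

Since $\widehat T\to I$ in probability,

$${\rm vec}(\widehat\theta-\theta_n^\circ)=\{I+o_p(1)\}\check\delta+o_p(n^{-1/2}).$$

Recall that $S^*=\{I+o(1)\}S$. The pilot subjects contribute $o_p(1)$ to $n^{-1/2}\sum_iS_i$. This proves the expansion in Theorem 2. Uniform integrability gives Lindeberg's condition, and hence (9).

For Theorem 1, every subsequence has a further subsequence on which $\lambda$ is bounded away from zero or tends to zero. Step 3 gives $\check\delta=O_p(r_n)$ in the first case, and Step 4 gives it in the second. Finally, $\theta_n^\circ-\theta_0=O_p(n^{-1/2})$ by Proposition 1. ∎

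## Appendix D: Proof of Theorem 3

**Step 1: three laws.** Let

$$\pi_0(h)\propto\exp\{-1/(1-|h|^2/R^2)\}\,1(|h|<R),$$

with $R$ chosen so that $E(hh^{\rm T})=I_q$. Let $P_1,\dots,P_d$ be orthonormal polynomials on $[0,1]$ that are orthogonal to constants. For a small fixed $a>0$, define the conditional density

$$f_0(y\mid v)=1+a\sum_{k=1}^dv_kP_k(y),\qquad |v|\le2R.$$

Put $\bar N=C_2(\rho\log n)^{1/2}$ with $C_2$ large, and $\delta=a\bar N^{-s-t}/2$. Let $E_{11}$ be the matrix with a single one in position $(1,1)$.

- The law $Q$ has $\theta_0=0$, conditional density $f_0$ and factor density $\pi_0$.
- The law $Q_n'$ has $\theta_0=\delta E_{11}$, conditional density $f_0$ and factor density $\pi_0$.
- The law $Q_n''$ has $\theta_0=0$, conditional density $f_0+a\bar N^{-s}\cos(\bar Nv_1)P_1(y)$, and factor density $\pi_0(h)\{1+a\bar N^{-t}w_1\cos(\bar Nh_1)\}$.

**Step 2: the conditions.** The perturbation of $\pi_0$ is odd under $h\mapsto-h$, so it preserves total mass and second moments. It is also odd in $w_1$, so it preserves the law of $v$. Thus (C1) holds for large $M$. The conditional densities of $y$ are bounded away from zero and have extensions with uniformly bounded $C^s$ norms in $v$. This gives (C3) and the first part of (C2).

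Under $Q$ and $Q_n'$, the function $E(h\mid v)$ is linear on the support of $v$, by spherical symmetry. Under $Q_n''$, the only nonzero coordinate of $m$ is

$$m_1(v)=a\bar N^{-t}\cos(\bar Nv_1)E_Q(w_1^2\mid v).$$

Put $\varsigma=1-|v|^2/R^2$ and $k=q-d$. Polar coordinates and the substitution $|w|^2/R^2=\varsigma^2x/(1+\varsigma x)$ give

$$E_Q(w_1^2\mid v)=\frac{R^2\varsigma^2}{k}\,\frac{F_{k/2}(\varsigma)}{F_{k/2-1}(\varsigma)},\qquad F_b(\varsigma)=\int_0^\infty x^b(1+\varsigma x)^{-b-2}e^{-x}\,dx.$$

Both integrals are positive and smooth on $[0,1]$. So $m_1$ has an extension with bounded $C^t$ norm, which completes (C2).

Under $Q$, we have $E\{P_k(y)\mid h\}=ah_k$ for $k\le d$. If $y$ and $h$ are independent given $v_\theta$, then $(h_1,\dots,h_d)$ is a function of $v_\theta$, which forces $\theta=0$. Also $\ell=a(P_1,\dots,P_d)^{\rm T}/f_0$ and $m=0$, so $\mathcal I$ is nonsingular. Thus (C4) holds. Since $t>0$ and $s>1$, the densities, the scores $\ell$ and the functions $m$ converge uniformly. Hence $Q_n'\to Q$ and $Q_n''\to Q$.

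**Step 3: the two samples cannot be distinguished.** In the joint density of $Q_n''$, the product of the two perturbations is

$$\tfrac12a^2\bar N^{-s-t}w_1P_1(y)\pi_0(h)\{1+\cos(2\bar Nh_1)\}.$$

Its nonoscillating part is $a\delta w_1P_1(y)\pi_0(h)$. This is exactly the difference between the densities of $Q_n'$ and $Q$. The density of $Q_n''-Q_n'$ is therefore a finite sum of terms

$$b(y)P(h)\pi_0(h)\cos(k\bar Nh_1),\qquad k\in\{1,2\},$$

where $b$ is uniformly bounded and $P$ is a monomial of degree at most two.

The covariates carry information only through $z=(B^{\rm T}B)^{-1}B^{\rm T}x=h+e$, where $e\sim\mathcal N\{0,(\rho D)^{-1}\}$. The component of $x$ orthogonal to the columns of $B$ is independent noise. We must therefore bound the $L^1$ norm of each term after convolution with the law of $e$.

The standard bump function $\pi_0$ belongs to the Gevrey class of order two. The Fourier transform of $P\pi_0$ at frequency $\nu$ is thus bounded by $C\exp(-c|\nu|^{1/2})$. Use this bound for the shifted transform on $|\nu|\le\bar N/2$, and use the Gaussian characteristic function elsewhere. By Plancherel's identity, each convolved term has $L^2$ norm at most

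$$C\exp(-c\bar N^{1/2})+C\exp\{-\bar N^2/(8M\rho)\}\le n^{-3},$$

by (A3) and the choice of $C_2$. Its $L^1$ norm on $|z|\le R+1$ is then $O(n^{-3})$. Outside that ball, its $L^1$ norm is at most $C\Pr(|e|>1)\le Ce^{-c\rho}$. The total variation distance between the two laws of the whole sample therefore tends to zero.

**Step 4: conclusion.** The parameters of $Q_n'$ and $Q_n''$ differ by $\delta\asymp(\rho\log n)^{-(s+t)/2}$. For a second pair, compare $Q$ with the version of $Q_n'$ in which $\delta$ is replaced by $cn^{-1/2}$. The Kullback–Leibler divergence is $O(c^2/n)$ per subject. For small $c$, the sample laws are within $1/2$ in total variation.

For each $n$, use the pair with the larger separation, which is at least a constant times $r_n$. Under one of its two laws, any estimator errs by at least half the separation with probability at least $1/4$. The laws selected in this way converge to $Q$. This proves (a).

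For (b), let $\widetilde\Sigma=n^{-1}\sum_iz_iz_i^{\rm T}-(\rho D)^{-1}$ and $\widetilde T=\mathcal T(\widetilde\Sigma,\widetilde\Sigma D\widetilde\Sigma)$. Under both $Q_n'$ and $Q_n''$, we have $\widetilde T=T_n+o_p(n^{-1/2})$. The smooth function

$${\rm par}\{(I_d,\theta)T^{-1}\}-\theta-{\rm par}\{(I_d,0)T^{-1}\}$$

vanishes when $\theta=0$ or $T=I$, so it is $O(|\theta||T-I|)$. Under both sequences, therefore,

$$\theta_n^\circ=\theta_0+{\rm par}\{(I_d,0)\widetilde T^{-1}\}+o_p(n^{-1/2}).$$

Suppose that an estimator $\theta^\dagger$ satisfies (9) along both sequences, and consider the statistic

$$Y_n=\sqrt n\,{\rm vec}\big[\theta^\dagger-{\rm par}\{(I_d,0)\widetilde T^{-1}\}\big].$$

Under $Q_n''$, it converges in distribution to $\mathcal N(0,\mathcal I^{-1})$. By Step 3, it does so under $Q_n'$ as well. But under $Q_n'$, the vector $Y_n-\sqrt n\,\delta\,{\rm vec}(E_{11})$ has the same limit. Hence $\sqrt n\,\delta\to0$, which is equivalent to $\rho\log n/n^{1/(s+t)}\to\infty$. ∎
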